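\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem*{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\LL}{\mathcal{L}}

\title{On exact tests of mean proportionality of\\ multivariate normal variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The likelihood ratio $\chi^2$-test of the hypothesis that two multivariate
normal means are proportional is valid, but it can be very conservative. We show
that, in every dimension and at every level $\alpha\le 0.05$, it can be enlarged
to a uniformly more powerful test whose type I error is exactly $\alpha$ at every
point of the null hypothesis. The proof uses the conditional distribution of the
two eigenvalues of a Wishart variable to reduce the problem to a pair of Abel
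integral equations.
\end{abstract}

\section{Introduction}

Let $X\sim\mathrm N(\mu_1,I_p)$ and $Y\sim\mathrm N(\mu_2,I_p)$ be independent,
with $p\ge2$. We consider the hypothesis $H_0$ that the means are proportional:
either $\mu_2=\beta\mu_1$ for some scalar $\beta$, or $\mu_1=0$. This hypothesis
is tested in genetic colocalization studies \cite{wallace}. It is also the
Gaussian form of the overidentification and subvector problems in homoskedastic
instrumental variables regression with one nuisance coefficient \cite{gkm}. A
known common covariance matrix can be removed by a linear transformation.

Write $\lambda_1\ge\lambda_2$ for the eigenvalues of $S=(X\;Y)^T(X\;Y)$. The
likelihood ratio statistic is
\[
  \inf_\beta\,(Y-\beta X)^T(Y-\beta X)/(1+\beta^2)=\lambda_2,
\]
and the $\chi^2$-test compares it with $\chi^2_{p-1}(1-\alpha)$, the $(1-\alpha)$
quantile of $\chi^2_{p-1}$. Katiyar and Zhao \cite{kz} prove that, under $H_0$,
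\begin{equation}\label{eq:kz}
  \PP\{\lambda_2>\chi^2_{p-1}(1-\alpha)\}\le\alpha .
\end{equation}
Bounds of this kind for any number of vectors appear in Schott \cite{schott} and
Guggenberger, Kleibergen, Mavroeidis and Chen \cite{gkmc}. The left side of
\eqref{eq:kz} increases with $\kappa=\mu_1^T\mu_1+\mu_2^T\mu_2$; see \cite{gkm},
and Matsuda \cite{matsuda} for a general monotonicity theorem. For small $\kappa$
most of the level is unused: in the simulations of \cite{kz}, a nominal $5\%$
test rejects as rarely as $0.1\%$ of the time.

The closest earlier work is that of Guggenberger, Kleibergen and Mavroeidis
\cite{gkm}, who recover part of this loss with a critical value that depends on
$\lambda_1$. They verify its size numerically, for $p\le21$ and
$\alpha\in\{0.01,0.05,0.1\}$. Hoekstra and Windmeijer \cite{hw} improve this test
for three or more vectors; for two vectors the tests coincide. These tests are
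still conservative at $\kappa=0$ (see Section~\ref{sec:num}).

We ask whether all of the loss can be recovered. That is, we look for a
\emph{similar} test, one with rejection probability $\alpha$ throughout $H_0$,
that rejects whenever the $\chi^2$-test does. Similar tests for incomplete
exponential families go back to Wijsman \cite{wijsman}, and the idea of enlarging
a likelihood ratio rejection region appears in Berger \cite{berger}. Similar
enlargements are known for the mediation hypothesis that one of two scalar normal
means is zero \cite{vgvg,mc,hvv}. Those constructions use two independent
statistics, one of which has a known null distribution, and the eigenvalues of
$S$ have no such structure. In the rest of this article we prove the following.

\begin{theorem}
Let $p\ge2$ and $0<\alpha\le0.05$. There is a test
$\varphi=\varphi(\lambda_1,\lambda_2)\in[0,1]$, given by explicit integrals, such
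that
\begin{enumerate}
\item[(i)] $\varphi=1$ whenever $\lambda_2\ge\chi^2_{p-1}(1-\alpha)$;
\item[(ii)] $\E\varphi=\alpha$ for every $(\mu_1,\mu_2)$ satisfying $H_0$;
\item[(iii)] $\varphi$ has strictly greater power than the $\chi^2$-test at every
alternative.
\end{enumerate}
For $p\ge4$ there is also a non-randomized test based on $(X,Y)$ with properties
(i)--(iii).
\end{theorem}

At these levels, (i) and (ii) contain \eqref{eq:kz}, and (ii) shows that no
further enlargement on a set of positive measure is valid. Some restriction on
$\alpha$ is needed: we show in Section~\ref{sec:end} that (i) and (ii) are
incompatible when $\alpha$ is close to $1$. We do not determine the largest
possible $\alpha$.

\section{Conditional distribution of the eigenvalues}

Put $x=\lambda_1/2$, $y=\lambda_2/2$ and $k=(p-1)/2$. Let
$w(u)=u^{k-1}e^{-u}/\Gamma(k)$ be the $\mathrm{Gamma}(k)$ density, and let
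$q(u)=uw(u)$, so that $q'(u)=(k-u)w(u)$.

Under $H_0$, a rotation of the columns turns $(X\;Y)$ into $(T\;Z)$, where
$Z\sim\mathrm N(0,I_p)$ is independent of $T$. As in Moreira \cite{moreira}, we
condition on $T$, although here $T$ is not observed. Let $t=T^TT/2$,
$\xi=(Z^TT)^2/(2T^TT)$ and $W=Z^TZ/2-\xi$. Then $t$,
$\xi\sim\mathrm{Gamma}(1/2)$ and $W\sim\mathrm{Gamma}(k)$ are independent. The
trace and determinant of $S$ give
\begin{equation}\label{eq:xy}
  x+y=t+W+\xi,\qquad xy=tW .
\end{equation}
Hence $(x-t)(t-y)=t\xi$, $y\le t\le x$ and $y\le W$. Write
$Kf(t)=\E\{f(x,y)\mid t\}$. This operator involves no unknown parameter, so (ii)
will follow if $K\varphi(t)=\alpha$ for all $t>0$.

The map $(x,y)\mapsto(W,\xi)$ has Jacobian $(x-y)/t$, and therefore
\begin{equation}\label{eq:K}
  Kf(t)=\frac1{2v(t)}\iint_{y<t<x}f(x,y)
  \frac{(x-y)w(x)w(y)}{\sqrt{(x-t)(t-y)}}\dd x\dd y,
  \qquad v(t)=\tfrac12\sqrt{\pi t}\,w(t).
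\end{equation}
Differentiating \eqref{eq:xy} with $W$ and $\xi$ fixed gives
$t\,\partial x/\partial t=x(t-y)/(x-y)$ and
$t\,\partial y/\partial t=y(x-t)/(x-y)$. Suppose $f$ is locally Lipschitz, with a
gradient that is continuous almost everywhere and grows at most polynomially.
Then $Kf$ is continuously differentiable and
\begin{equation}\label{eq:dK}
  2tv\,(Kf)'=\iint_{y<t<x}\left\{x f_x\sqrt{\frac{t-y}{x-t}}
  +y f_y\sqrt{\frac{x-t}{t-y}}\right\}w(x)w(y)\dd x\dd y .
\end{equation}

The key observation is that $K$ maps products to Wronskians. For functions $f,g$
of one variable, define
\[
  I_g(t)=\int_0^t\sqrt{t-y}\,g(y)w(y)\dd y,\qquad
  B_f(t)=\int_t^\infty\sqrt{x-t}\,f(x)w(x)\dd x,
\]
and write $I,B$ when $f=g=1$. Splitting $x-y=(x-t)+(t-y)$ in \eqref{eq:K} gives
\begin{equation}\label{eq:prod}
  K\{f(x)g(y)\}=(I_g'B_f-I_gB_f')/v .
\end{equation}
To recover $f$ from $B_f$, or $g$ from $I_g$, we use the operator
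$\LL F=2tF''+(2t-2k+1)F'-F$. Since $2tv'=(2k-1-2t)v$, it satisfies
\begin{equation}\label{eq:wr}
  F_2\LL F_1-F_1\LL F_2=2tv\,\{(F_1'F_2-F_1F_2')/v\}' .
\end{equation}

\begin{lemma}
(a) If $g$ is Lipschitz, and $f$ is locally Lipschitz on $(0,\infty)$ and
eventually constant, then
\[
  \LL I_g(t)=\int_0^t\frac{q(y)g'(y)}{\sqrt{t-y}}\dd y,\qquad
  \LL B_f(t)=-\int_t^\infty\frac{q(x)f'(x)}{\sqrt{x-t}}\dd x .
\]
In particular, $I$ and $B$ span the solutions of $\LL F=0$.

(b) Let $Q$ be continuous on $(0,\infty)$ with $Q(t)=O(w(t)/t)$ as $t\to\infty$.
Put
\begin{equation}\label{eq:h}
  M(x)=\frac1\pi\int_x^\infty\frac{Q(t)}{\sqrt{t-x}}\dd t,\qquad
  h(x)=\frac{M(x)}{q(x)}+\int_x^\infty M\cdot(1/q)' .
\end{equation}
Then $h(\infty)=0$ and $\LL B_h=Q$.

(c) Let $P$ be continuous on $(0,b]$ with $P(t)=O(I(t))$ as $t\to0$. Put
\begin{equation}\label{eq:g}
  N(y)=\frac1\pi\int_0^y\frac{P(t)}{\sqrt{y-t}}\dd t,\qquad
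  g(y)=\frac{N(y)}{q(y)}-\int_0^y N\cdot(1/q)' .
\end{equation}
Then $g(0+)=0$ and $\LL I_g=P$ on $(0,b)$.
\end{lemma}

\begin{proof}
For continuous $g$ bounded near $0$ and continuous $f$ bounded near $\infty$, set
$\tilde N(y)=q(y)g(y)-\int_0^yq'g$ and $\tilde M(x)=q(x)f(x)+\int_x^\infty q'f$.
By Fubini's theorem,
\begin{align*}
  \int_0^t\frac{\tilde N(y)}{\sqrt{t-y}}\dd y
   &=2tI_g'-I_g-\int_0^t\{2(k-u)I_g'(u)+I_g(u)\}\dd u,\\
  \int_t^\infty\frac{\tilde M(x)}{\sqrt{x-t}}\dd x
   &=B_f-2tB_f'-\int_t^\infty\{2(k-u)B_f'(u)+B_f(u)\}\dd u .
\end{align*}
If the left sides are $C^1$, then $I_g$ and $B_f$ are $C^2$, and the derivatives
of the left sides are $\LL I_g$ and $-\LL B_f$. Part (a) follows from
$\tilde N'=qg'$ and $\tilde M'=qf'$. In (b), both $M/q$ and $M\cdot(1/q)'$ are
$O(x^{-2})$, so $h(\infty)=0$. Also $(qh-M)'=q'h$, so $\tilde M=M$ when $f=h$. The
second left side is then $\int_t^\infty Q$, by Abel's identity
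$\int_t^u\{(u-x)(x-t)\}^{-1/2}\dd x=\pi$. Part (c) is proved in the same way,
using $N(y)=O(y^{k+1})$.
\end{proof}

\section{Proof of exactness}

We add to the $\chi^2$-test a product that restores the unused level. Its factor
$h(x)$ may be negative for small $x$, and a second product corrects this. Most of
the work is to check that the result lies in $[0,1]$ in every dimension.

\subsection{Bounds for the gamma distribution}

Let $\bar G(u)=\PP(W>u)$, define $c$ by $\bar G(c)=\alpha$, and put
\[
  \sigma=\max(1,\sqrt k),\quad \Delta=c-k,\quad \delta=\frac{c}{100\Delta},\quad
  c_0=c-\delta,\quad \Delta_0=c_0-k,\quad \alpha_0=\bar G(c_0).
\]
The $\chi^2$-test rejects when $y>c$. Note that $q(u)=\E\{(W-k)1(W>u)\}$, and that
$q$ increases on $(0,k)$ and decreases on $(k,\infty)$.

Suppose first that $k\ge1$. The remainder in Stirling's formula is positive and
decreasing, so $\sigma/e\le q(k)\le0.4\sigma$. The derivatives in $u$ of
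$\log w(k+u\sigma)$ and $\log q(k+u\sigma)$ are $-(1+\sigma u)/(\sigma+u)$ and
$-\sigma u/(\sigma+u)$. The first is at most $-u$ for $-1<u\le0$, and at least
$-\max(1,u)$ for $u\ge0$. Integration gives
\begin{gather}
  \sigma w(k+u\sigma)\ge
  \begin{cases}
    e^{-1-u^2/2},&-1<u\le0,\\ e^{-1-u},&0\le u\le1,\\ e^{-3/2-u^2/2},&u\ge1,
  \end{cases}\label{eq:w}\\
  1-u\le\frac{q(k-u\sigma)}{q(k)}\le e^{-u^2/2}\quad(0\le u<1),\qquad
  \frac{q(k+\sigma)}{q(k)}\ge e^{-1/2}.\label{eq:q}
\end{gather}
Thus $\bar G(k+1.3\sigma)\ge e^{-3/2}\int_{1.3}^\infty e^{-u^2/2}\dd u>0.054$. If
$k=1/2$, then $c\ge1.92$. So for every $k$,
\begin{equation}\label{eq:Delta}
  \Delta\ge1.3\sigma,\qquad
  \delta=(1+k/\Delta)/100\le0.018\sigma\le0.014\Delta,\qquad
  \Delta_0\ge1.25\sigma .
\end{equation}

Let $s=c_0/(\Delta_0+1)$ if $k\ge1$, and $s=1$ if $k=1/2$. By \eqref{eq:Delta},
$s\le\sigma\le0.8\Delta_0$ and $s\le c/\Delta_0\le110\delta$. The function
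$w(u)e^{u/s}$ is nonincreasing on $[c_0,\infty)$. Hence, for $t\ge u\ge c_0$,
\begin{equation}\label{eq:tail}
  \bar G(t)\le\bar G(u)e^{-(t-u)/s},\qquad \E(W-u\mid W>u)\le s,\qquad
  1\le\frac{q(u)}{(u-k)\bar G(u)}\le1.8 .
\end{equation}
On $[c_0,c]$ we have $-q'/q\le\Delta/c$ and $w/\bar G\le1.8\Delta/c$. Moreover
$q(c_0)$ is the covariance of $W$ and $1(W>c_0)$, so it is at most
$\{k\alpha_0(1-\alpha_0)\}^{1/2}$. It follows that
\begin{equation}\label{eq:alpha0}
  q(c)\ge0.99\,q(c_0),\qquad \alpha_0\le1.02\alpha\le0.051,\qquad
  q(c_0)\le0.22\sqrt k .
\end{equation}

\subsection{Restoring the unused level}

Let $\omega(x)=5\Delta/\max(5\Delta,x-c)$ and
\[
  a(x,y)=\min\Big\{1,\frac{(c-y)_+}{\delta\omega(x)}\Big\},\qquad
  \rho(y)=\min\Big\{1,\frac{(c-y)_+}{\delta}\Big\}.
\]
These are smoothed versions of $1(y<c)$, with $0\le\rho\le a\le1$. Both equal $1$
for $y\le c_0$ and $0$ for $y\ge c$. The test $1-a$ leaves unused the conditional
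level $D=Ka-(1-\alpha)$. We will find $h$ with $K\{h(x)\rho(y)\}=D$.

Put $b_u(x)=c-u\omega(x)$ and let $U$ be uniform on $(0,\delta)$. Then
$a(x,y)=\PP\{y\le b_U(x)\}$, and \eqref{eq:dK} gives $-2tvD'=\E(A_U-C_U)$, where
\begin{align*}
  A_u(t)&=\int w(x)\,q(b_u(x))\sqrt{\frac{x-t}{t-b_u(x)}}\dd x,\\
  C_u(t)&=\int q(x)\,b_u'(x)\,w(b_u(x))\sqrt{\frac{t-b_u(x)}{x-t}}\dd x .
\end{align*}
Both integrals are over $\{x:b_u(x)<t<x\}$, which is empty if $t\le c-u$. Let
$R_u(t)=q(c-u)(t-c+u)^{-1/2}$ for $t>c-u$, and $R_u(t)=0$ otherwise. We claim that
\begin{equation}\label{eq:AC}
  A_u\ge0.75\,R_uB,\qquad 0\le C_u\le0.15\,R_uB .
\end{equation}

Let $t>c-u$. The range of integration contains $(t,t+5\Delta)$. Under the density
proportional to $\sqrt{x-t}\,w(x)$ on $(t,\infty)$, the mean of $x-t$ is at most
$3s/2\le1.2\Delta$, because $w(x)e^{x/s}$ is nonincreasing. By Markov's
inequality, $(t,t+5\Delta)$ has probability at least $0.76$. Since
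$q(b_u(x))\ge0.99\,q(c-u)$ and $t-b_u(x)\le t-c+u$, the first bound follows.

For the second, note that $w(b_u(x))\le q(c-u)/c_0$ and that
$b_u'(x)(t-c+u)\le1.01\,\delta\omega(x)$ for $x>t$. Integrating by parts,
\[
  C_u\le\frac{1.01\delta}{c_0}R_u\int_t^\infty\frac{\omega q}{\sqrt{x-t}}\dd x
  =\frac{2.02\delta}{c_0}R_u\int_t^\infty\sqrt{x-t}\,
   \{(x-k)\omega-x\omega'\}\,w\dd x .
\]
The term in braces is at most $6\Delta+1+c/(5\Delta)\le7.1\Delta$. As
$\delta\Delta=c/100$ and $c/c_0\le1.02$, this proves \eqref{eq:AC}.

In particular $D$ is nonincreasing. As $t\to\infty$ in \eqref{eq:xy}, we have
$x\to\infty$ and $y\to W$, so $D(\infty)=0$. Hence $0\le D\le\alpha$. Define
\[
  J=I_\rho,\qquad H(t)=J(t)\int_t^\infty\frac{vD}{J^2},
\]
so that $J'H-JH'=vD$. By \eqref{eq:prod}, $B=J\int_t^\infty vK\rho/J^2$, and
$K\rho\ge\PP(W\le c_0)\ge0.949$. Therefore $0\le H\le DB/0.949\le0.06B$. Part (a)
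of the Lemma gives $\LL J=-\E R_U$. By \eqref{eq:wr} and \eqref{eq:AC}, the
continuous function $Q=\LL H$ satisfies
\begin{equation}\label{eq:Q}
  Q=\E(A_U-C_U-HR_U)/J,\qquad 0\le Q\le\E A_U/J,
\end{equation}
and it vanishes on $(0,c_0]$.

We next bound $Q$ for $t\ge c_0$. The variable $\zeta=(t-W)1(W\le c_0)$ has
$\E\zeta\ge0.949(t-k)$ and $\E\zeta^2\le(t-k)^2+k\le1.64(t-k)^2$. By H\"older's
inequality,
\begin{equation}\label{eq:J}
  J(t)\ge\E\zeta^{1/2}\ge(\E\zeta)^{3/2}(\E\zeta^2)^{-1/2}\ge0.72\sqrt{t-k}.
\end{equation}
The average over $U$ of $\{t-b_U(x)\}^{-1/2}1\{t>b_U(x)\}$ is at most
$2\{\delta\omega(x)\}^{-1/2}$, and at most $(t-c)^{-1/2}$ if $t>c$. For
$t\le c+\delta$ we also have
$\E\{1/\omega(W)\mid W>t\}\le1+(s+\delta)/(5\Delta)\le1.2$. The Cauchy--Schwarz
inequality and \eqref{eq:tail} now give
\begin{equation}\label{eq:A}
  \E A_U(t)\le q(c_0)\sqrt s\,\bar G(t)\psi(t),\qquad
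  \psi(t)=\begin{cases}2.2\,\delta^{-1/2},&c_0\le t\le c+\delta,\\
  (t-c)^{-1/2},&t>c+\delta.\end{cases}
\end{equation}

Thus $Q(t)=O(w(t)/t)$, and we may define $M$ and $h$ by \eqref{eq:h}. The function
$B_h-H$ solves $\LL F=0$. It is $o(B)$ at infinity, because
$h(\infty)=D(\infty)=0$. Since $I\to\infty$ and $B\to0$, this forces $B_h=H$. By
\eqref{eq:prod}, $K\{h(x)\rho(y)\}=D$, that is,
\begin{equation}\label{eq:step1}
  K\{1-a(x,y)+h(x)\rho(y)\}(t)=\alpha\qquad\text{for all }t>0 .
\end{equation}

\subsection{Bounds for $h$}

Since $M\ge0$, and $1/q$ increases on $[k,\infty)$, \eqref{eq:h} gives
\begin{equation}\label{eq:hk}
  0\le h(x)\le h(k)+M(x)/q(x),\qquad x\ge k .
\end{equation}
On $(0,c_0)$ we have $h'=M'/q$ and
$M'(u)=(2\pi)^{-1}\int_{c_0}^\infty Q(t)(t-u)^{-3/2}\dd t\ge0$. So $h$ is
nondecreasing on $(0,c_0]$.

We first bound $h$ from above. Take $t=k$ in \eqref{eq:step1}, which gives
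$\E\{h(x)\mid t=k\}=\alpha$. By \eqref{eq:xy},
$(c_0-x)(c_0-y)=\Delta_0(c_0-W)-c_0\xi$, and $\Delta_0^2/c_0\ge1/2$ by
\eqref{eq:Delta}. Hence $k\le x\le c_0$ on the event $\{W\le k,\ \xi\le1/2\}$. The
median of a gamma distribution is below its mean, so this event has probability
at least $0.68/2$. Therefore $h(k)\le3\alpha$. For $x\ge c_0$, combining
\eqref{eq:tail} and \eqref{eq:Q}--\eqref{eq:A} gives
\begin{align*}
  \frac{M(x)}{q(x)}
  &\le\frac{q(c_0)\sqrt s}{0.72\,\pi\Delta_0^{3/2}}
     \int_x^\infty\frac{e^{-(t-x)/s}\psi(t)}{\sqrt{t-x}}\dd t\\
  &\le\frac{1.8\,\alpha_0\sqrt{0.8}}{0.72\,\pi}
     \left\{4.4\sqrt2+\int_0^\infty\frac{e^{-z/110}}{\sqrt{z(z+1)}}\dd z\right\}
  \le0.037\times14 .
\end{align*}
Here we split the first integral at $\max(x,c+\delta)$, and bounded the second by
$2+\log110+e^{-1}$. Together with \eqref{eq:hk} and monotonicity, this shows that
\begin{equation}\label{eq:hup}
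  h(x)\le0.7\qquad\text{for all }x>0 .
\end{equation}

For a lower bound, put $\epsilon=\alpha_0\sigma q(c_0)/0.72$. By \eqref{eq:Q},
\eqref{eq:J} and $\int_b^x\{(x-t)/(t-b)\}^{1/2}\dd t=\pi(x-b)/2$,
\begin{equation}\label{eq:mass}
  \int_k^\infty M=\frac2\pi\int_{c_0}^\infty Q(t)\sqrt{t-k}\dd t
  \le\frac{q(c_0)}{0.72}\,\E(W-c_0)_+\le\epsilon .
\end{equation}
We have $h\le h(k)+(M/q)1(x>k)$ everywhere. Insert this in \eqref{eq:step1} and
let $t\to0$. Then $x\to W+\xi$, which has density $\sqrt x\,w(x)/\gamma$ with
$\gamma=\Gamma(k+1/2)/\Gamma(k)$. Log-convexity of $\Gamma$ gives
$\gamma\ge k/\sqrt{k+1/2}$. By \eqref{eq:mass} and \eqref{eq:alpha0},
\[
  \alpha-h(k)\le\frac{\epsilon}{\gamma\sqrt k}
  \le0.312\,\alpha\,\frac{\sigma\sqrt{k+1/2}}{k}.
\]
Writing $\eta=0.066\alpha$, we obtain
\begin{equation}\label{eq:hlow}
  h(k)\ge9\eta\quad(k\ge1),\qquad h(k)\ge5\eta\quad(k=1/2).
\end{equation}
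Finally, \eqref{eq:tail} gives
$\epsilon\le2.5\,\alpha_0^2\sigma\Delta_0\le2\eta\sigma\Delta_0$. So
\eqref{eq:mass} implies, for $0<u<k$,
\begin{equation}\label{eq:dM}
  M'(u)\le\frac{\eta\sigma\,\Delta_0^{1/2}}{2(c_0-u)^{3/2}}
  \le\min\Big\{0.4\,\eta,\ \frac{0.193\,\eta\sigma}{k-u}\Big\}.
\end{equation}
The last bound follows by maximizing over $\Delta_0$, as $c_0-u=\Delta_0+k-u$.

This settles the case $p=2$. There $\int_0^k1/q\le\sqrt{2\pi e}<4.2$, so
$h\ge5\eta-1.7\eta>0$ on $(0,k)$. Thus $0\le h\le1$, and
$\varphi=1-a+h\rho$ is a test satisfying (i) and (ii).

\subsection{Correction for small eigenvalues}

Now let $k\ge1$, and put $x_1=k-0.9\sigma>0$ and $x_2=k+\sigma<c_0$. By
\eqref{eq:q}, $\int_{x_1}^k1/q\le e\log10$. Hence \eqref{eq:hlow} and
\eqref{eq:dM} give
\begin{equation}\label{eq:hx1}
  h(x_1)\ge9\eta-0.4\,\eta\,e\log10>6\eta .
\end{equation}
We replace $h$ by $h(x_1)$ on $(0,x_1)$. This adds the function
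$r(x)=1(x<x_1)\int_x^{x_1}M'/q$. To compensate, we take
$m(x)=\min\{1,(x_2-x)_+/\sigma\}$ and look for $g$ with $K\{m(x)g(y)\}=Kr$ and
$|g|\le6\eta$.

For $0<t<x_2$, define
\[
  \Theta(t)=\int_0^t\frac{I'B_r-IB_r'}{B_m^2},\qquad
  P_+=\Theta\,\LL B_m,\qquad P_-=\frac{I\,\LL B_r}{B_m}.
\]
The integrand is nonnegative and vanishes beyond $x_1$. The function
$F=\Theta B_m$ satisfies $F'B_m-FB_m'=I'B_r-IB_r'$, so $\LL F=P_+-P_-$ by
\eqref{eq:wr}. By part (a) of the Lemma,
\[
  \LL B_r(t)=1(t<x_1)\int_t^{x_1}\frac{M'(u)}{\sqrt{u-t}}\dd u,\qquad
  \LL B_m(t)=\frac1\sigma\int_{\max(t,k)}^{x_2}\frac{q(u)}{\sqrt{u-t}}\dd u
  \le0.8\sqrt\sigma .
\]
Thus $P_+$ and $P_-$ are nonnegative and extend continuously to $(0,x_2]$, and
$P_-=0$ beyond $x_1$.

We now bound them for $t\le x_1$, writing $\tau=k-t$. The ratio $(x-t)/\tau$ is at
least $(x-x_1)/(k-x_1)$ for $x_1\le x\le k$, and at least $1$ for $x\ge k$. By
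\eqref{eq:w},
\[
  \frac{B_m(t)}{\sqrt\tau}\ge\frac1e\left\{\int_0^{0.9}
  \sqrt{1-\frac u{0.9}}\Big(1-\frac{u^2}2\Big)\dd u
  +\int_0^1(1-u)e^{-u}\dd u\right\}\ge\frac{0.544+0.367}{e}>\frac13 .
\]
Since $\PP(W\le u)\le q(u)/(k-u)$ for $u<k$, \eqref{eq:dM} gives
\[
  \frac{B_r(t)}{\sqrt\tau}\le\E\,r(W)\le\int_0^{x_1}\frac{M'(u)}{k-u}\dd u
  \le0.215\,\eta .
\]
Using these two bounds and an integration by parts,
\begin{equation}\label{eq:Theta}
  \Theta(t)\le9\int_0^tB_r(u)\left\{\frac{2I'(u)}{k-u}
  +\frac{I(u)}{(k-u)^2}\right\}\dd u\le3.87\,\eta\,\frac{I(t)}{\sqrt\tau}.
\end{equation}
Also $\LL B_m(t)\le0.4\sigma/\sqrt\tau$, and the first bound in \eqref{eq:dM}
gives $\LL B_r(t)\le\eta\sigma\sqrt\tau/(c_0-t)\le\eta\sigma/\sqrt\tau$. Hence
\begin{equation}\label{eq:P}
  P_\pm(t)\le d_\pm\,\eta\sigma I(t)/\tau\quad(t\le x_1),\qquad
  d_+=1.55,\quad d_-=3 .
\end{equation}

Define $N_\pm$ and $g_\pm$ from $P_\pm$ by \eqref{eq:g}, and put
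\[
  g=g_0+g_+-g_-,\qquad g_0=B_r(0)/B_m(0)\in[0,\,0.65\eta].
\]
Then $\LL(I_g-F)=0$ on $(0,x_2)$. As $t\to0$ we have $I_g/I\to g_0$. We also have
$F/I\to g_0$, because $\int_0^tI|B_r'|\le I(t)\{B_r(0)-B_r(t)\}=o(I(t))$. Since
$I(0)=0<B(0)$, it follows that $I_g=F$. By \eqref{eq:prod},
\begin{equation}\label{eq:step2}
  K\{m(x)g(y)\}(t)=Kr(t)
\end{equation}
for $t<x_2$, and both sides vanish for $t\ge x_2$. (The product $m(x)g(y)$ is
taken to be zero unless $y\le x<x_2$.)

It remains to bound $g_\pm$. For $y<k$,
\[
  \frac2\pi\int_0^y\frac{I(t)}{\sqrt{y-t}}\dd t=\E(y-W)_+
  \le q(y)\min\Big\{1,\frac{y}{(k-y)^2}\Big\}.
\]
The first bound holds because $y-W\le k-W$. The second holds because
$\PP(W\le u)\le q(u)/(k-u)\le yq'(u)/(k-y)^2$ for $u\le y$. Now
$|(1/q)'(y)|=(k-y)/\{yq(y)\}$, and $k-y\ge0.9\sigma$ on $(0,x_1]$. So
\eqref{eq:P} gives
\begin{equation}\label{eq:N}
  \sup_{y\le x_1}\frac{N_\pm(y)}{q(y)}\le\frac{d_\pm\eta}{1.8},\qquad
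  \int_0^{x_1}N_\pm\,|(1/q)'|\le\frac{d_\pm\eta}{1.8}.
\end{equation}

Next let $x_1\le y\le x_2$. We have $N_-(y)\le N_-(x_1)$. On $\{W<x_1\}$ the
arithmetic--geometric mean inequality gives $k-W\ge2\sqrt{0.9\sigma(x_1-W)}$, so
$I(x_1)\le q(x_1)/(2\sqrt{0.9\sigma})$. By \eqref{eq:Theta},
$\Theta(x_1)\le2.15\,\eta q(x_1)/\sigma$, and hence
\[
  N_+(y)\le N_+(x_1)+\Theta(x_1)\cdot0.8\sqrt\sigma\cdot\frac2\pi\sqrt{1.9\sigma}
  \le N_+(x_1)+1.51\,\eta q(x_1).
\]
Thus $N_\pm\le n_\pm\eta q(x_1)$ on $[x_1,x_2]$, with $n_+=2.4$ and $n_-=1.67$.
The function $1/q$ decreases on $[x_1,k]$ and increases on $[k,x_2]$, and
$q(x_1)\{1/q(x_2)-1/q(k)\}\le0.44$ by \eqref{eq:q}. From \eqref{eq:g} and
\eqref{eq:N} we conclude that, on all of $(0,x_2]$,
\[
  -0.44\,n_\pm\le g_\pm/\eta\le d_\pm/1.8+1.44\,n_\pm .
\]
So $g_+/\eta\in[-1.06,4.33]$ and $g_-/\eta\in[-0.74,4.08]$, and $|g|\le6\eta$
follows.

The test for $p\ge3$ is
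\begin{equation}\label{eq:phi}
  \varphi=1-a(x,y)+h(\max\{x,x_1\})\,\rho(y)-m(x)g(y).
\end{equation}
If $x\ge x_2$, then $\varphi=1-a+h\rho\in[0,1]$ by \eqref{eq:hk} and
\eqref{eq:hup}. If $x<x_2$, then $a=\rho=1$, and $0\le\varphi\le0.7+6\eta<1$ by
\eqref{eq:hup} and \eqref{eq:hx1}. If $y\ge c$, then $a=\rho=m=0$ and $\varphi=1$,
which is (i). Equations \eqref{eq:step1} and \eqref{eq:step2} give
$K\varphi=\alpha$, which implies (ii).

\subsection{Power, randomization and large levels}\label{sec:end}

Under $H_0$ the $\chi^2$-test rejects with probability at most
$\PP(t>c)\PP(W>c)<\alpha$. So any test satisfying (i) and (ii) exceeds it on a
set of positive Lebesgue measure, and is nowhere smaller. Every distribution in
the model has a positive density, and (iii) follows.

For $p\ge4$, let $\tilde X$ and $\tilde Y$ consist of the first four coordinates
of $X$ and $Y$, and put
\[
  V=\frac{X_1Y_2-X_2Y_1+X_3Y_4-X_4Y_3}
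  {\{\|\tilde X\|^2\|\tilde Y\|^2-(\tilde X^T\tilde Y)^2\}^{1/2}} .
\]
Rotating the columns does not change $V$, so under $H_0$ we may compute it from
$(T\;Z)$. Given $T$, the component $Z^\perp$ of $\tilde Z$ orthogonal to
$\tilde T$ is standard normal in a three-dimensional space. The statistic $V$ is
the cosine of the angle between $Z^\perp$ and the vector $(-T_2,T_1,-T_4,T_3)$ in
that space, so it is uniform on $[-1,1]$. The variables $(t,W,\xi)$ depend on
$Z^\perp$ only through its length, so $V$ is independent of $(x,y)$. The test that
rejects when $|V|\le\varphi$ therefore satisfies (i) and (ii), and hence (iii).
This completes the proof of the Theorem. \qed

\medskip
We finally show that, for each $p$, no test satisfies (i) and (ii) when $\alpha$
is close enough to $1$. Given such a test, average it over orthogonal
transformations of the rows and columns. This gives a test $\varphi(x,y)$ with the
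same two properties. The noncentral $\chi^2_p$ family of $2t$ is boundedly
complete, so $K\varphi=\alpha$ almost everywhere. By \eqref{eq:K}, for almost
every $t>c$, $q(t)$ is then a fixed nonnegative mixture of the functions
$\{t/(t-y)\}^{1/2}(x-t)^{-1/2}1(t<x)$ with $y\le c$. The factor
$\{t/(t-y)\}^{1/2}$ decreases in $t$. Substituting $t=u+(x-u)\sin^2\theta$ in each
component shows that
\[
  \Psi(u)=\int_u^\infty q(t)(t-u)^{-1/2}\dd t
\]
is nonincreasing on $(c,\infty)$. But
$\Psi'(0+)=\Gamma(k-1/2)/\{2\Gamma(k)\}>0$, read as $+\infty$ when $k=1/2$. Hence
$c$ is bounded away from $0$, and $\alpha$ is bounded away from $1$.

\section{Numerical illustration}\label{sec:num}

Table~\ref{tab} shows how much of the level is recovered. The entries for the
$\chi^2$-test are the simulated values reported in \cite{kz}. Those for $\varphi$
are exact, by the Theorem.

\begin{table}[ht]
\centering
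\caption{Type I error at nominal level $5\%$.}\label{tab}
\begin{tabular}{lcccc}
\toprule
 & \multicolumn{3}{c}{$\chi^2$-test} & $\varphi$\\
 & $\kappa=0$ & $\kappa=5$ & $\kappa=20$ & every $\kappa$\\
\midrule
$p=2$  & 0.3\% & 2.2\% & 4.3\% & 5\%\\
$p=5$  & 0.2\% & 1.3\% & 3.8\% & 5\%\\
$p=10$ & 0.1\% & 0.8\% & 3.2\% & 5\%\\
$p=20$ & 0.1\% & 0.5\% & 2.5\% & 5\%\\
\bottomrule
\end{tabular}
\end{table}

For $p=3$ the comparison has a closed form. By \eqref{eq:xy}, $y>c$ exactly when
$t>c$ and $W>c+c\xi/(t-c)$. Given $t$, the $\chi^2$-test therefore rejects with
probability $\alpha(1-c/t)_+^{1/2}$, which averages to $\alpha^2$ when $\kappa=0$.
As the alternative approaches $\mu_1=\mu_2=0$, the ratio of the power of $\varphi$
to that of the $\chi^2$-test thus tends to $1/\alpha$, which is $20$ at the $5\%$
level.

The critical value in \cite{gkm} is the $(1-\alpha)$ quantile of the density
proportional to $(x-y)^{1/2}w(y)$ on $(0,x)$. When $\kappa=0$, the true conditional
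density of $y$ given $x$ is proportional to $(x-y)w(y)$
\cite[Corollary 3.2.19]{muirhead}, which is strictly stochastically smaller. That
test therefore rejects with probability less than $\alpha$ at $\kappa=0$. By
continuity, $\varphi$ is more powerful at all alternatives near the origin.

We do not claim that $\varphi$ dominates the test of \cite{gkm} everywhere, or
that it is unbiased. It also rejects with positive probability when $\lambda_2$ is
very small. Enlarged tests have been criticized for such behavior \cite{pw}, but no
similar test can avoid it, because $y\le t$ and the conditional level must be
$\alpha$ for arbitrarily small $t$.

\end{document}
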